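\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\def\<{\langle}
\def\>{\rangle}

\title{Second-order dynamical systems with growing coefficients:\\
polynomial counterexamples and the sharp threshold for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $\ddot x+\alpha(t)\dot x+\beta(t)\nabla g(x)=0$ with positive nondecreasing coefficients such that $\dot\beta/(\alpha\beta)$ has a finite limit $K$. We show that analyticity of $g$ guarantees the convergence of bounded trajectories, for all such coefficients, if and only if $K<2$. For every $K\ge2$ we construct a nonnegative polynomial in six variables and, for $\alpha=1$ and $\beta=e^{Kt}$, a bounded trajectory that accumulates at a whole segment of minimizers. There is also a version with unbounded damping. Conversely, for $K<2$ every bounded trajectory has finite length whenever $g$ is subanalytic with locally Lipschitz gradient. In particular, all bounded solutions of Nesterov's equation $\ddot x+\frac rt\dot x+\nabla g(x)=0$, $r>0$, converge for all analytic $g$ if and only if $r>2$. The counterexamples rest on repeated exchanges of action between oscillating modes whose frequencies cross.
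\end{abstract}

\section{Introduction}

We are concerned with the long-time behavior of
\begin{equation}\label{DS}\tag{DS}
\left\{\begin{aligned}
&\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\nabla g(x(t))=0,\\
&x(t_0)=u_0,\quad \dot x(t_0)=v_0,
\end{aligned}\right.
\end{equation}
where $\alpha,\beta:[t_0,+\infty)\to(0,+\infty)$ are nondecreasing $C^1$ functions and $g:\R^n\to\R$ has a locally Lipschitz gradient. The system is an inertial model for the nonconvex problem
\begin{equation}\tag{P}
\inf_{x\in\R^n}g(x).
\end{equation}

Karapetyants and L\'aszl\'o \cite{KL} proved that bounded trajectories of \eqref{DS} converge under a Kurdyka--\L{}ojasiewicz (KL) hypothesis, at rates that improve as the coefficients grow. Their analysis uses ten conditions on the coefficients. These force $\beta=\Theta(\alpha^2)$ and include a bound $\dot\beta/\beta=O(\alpha)$.

It is not evident that any such condition is needed when $g$ is, say, a polynomial. For every pair $\alpha,\beta$ as above, the energy decreases and a free particle travels only a finite distance. We show that a restriction is nevertheless needed, and we determine it in terms of the number
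\begin{equation}\label{G}\tag{G}
K=\lim_{t\to+\infty}\frac{\dot\beta(t)}{\alpha(t)\beta(t)} .
\end{equation}
All the explicit families in \cite{KL} have $K=0$. Convergence persists for $K<2$, and it fails for polynomials from $K=2$ on.

\subsection{Related results}

For constant coefficients and analytic $g$, convergence of bounded trajectories is due to Haraux and Jendoubi \cite{HJ98}. Versions under KL hypotheses were obtained in \cite{BBJ} for constant damping, in \cite{BCL} for damping with a positive limit, and in \cite{L,KL} for unbounded damping.

When $K>0$, the model case $\alpha=1$, $\beta=e^{Kt}$ is a time rescaling of the equation
\begin{equation}\label{N}
\ddot x(t)+\frac rt\dot x(t)+\nabla g(x(t))=0,\qquad r=1+\frac2K,
\end{equation}
which Su, Boyd and Cand\`es \cite{SBC} associated with Nesterov's method. For convex $g$ with a minimizer, its trajectories converge when $r>3$ \cite{ACPR} and when $r=3$ \cite{JR}; see \cite{Sharp} for the sharpness of this threshold among convex functions. Vanishing damping with nonconvex potentials was studied by Cabot, Engler and Gadat \cite{CEG}. Haraux and Jendoubi \cite{HJ13} obtained convergence under a \L{}ojasiewicz inequality, with further restrictions on the potential and on the decay of the damping.

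For $r\le1$, convergence in \eqref{N} fails for an elementary reason: the friction cannot stop a rotation along a circle of minimizers. This obstruction disappears for $r>1$, which is the range covered by \eqref{DS}. We know of no earlier counterexample with an analytic potential for any $r>1$.

Our construction uses several classical ideas. Fast oscillations across a manifold of minimizers exert an effective force along it; this goes back to Rubin and Ungar \cite{RU} and to Takens \cite{T}, who also recognized the role of coinciding frequencies. Adiabatic invariants undergo phase-dependent jumps at a resonance \cite{Z,AKN}. We also use a Pohozaev-type identity and shooting in the manner of Wa\.zewski. The convergence proof uses the finiteness principle of Fefferman and Shvartsman \cite{FS}, and its iterated convex sets are modeled on those of \cite{FIL,FS}.

\subsection{A model result}

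Part (i) below is the main result. Part (ii) shows that its range of $K$ cannot be enlarged.

\begin{theorem}\label{main}
Let $0\le K<+\infty$.
\begin{itemize}
\item[(i)] If $K\ge2$, there is a polynomial $g:\R^6\to[0,+\infty)$, depending on $K$, with the following property. For each of the pairs
\begin{equation}\label{pairs}
\alpha=1,\ \ \beta=e^{Kt}\qquad\text{and}\qquad
\alpha=\frac{2t}K-\frac1t,\ \ \beta=t^2e^{t^2}\quad\bigl(t_0>\sqrt{K/2}\bigr),
\end{equation}
both of which satisfy \eqref{G}, the system \eqref{DS} has a bounded trajectory with $g(x(t))\to0$ whose set of limit points contains a segment of positive length.
\item[(ii)] Suppose that \eqref{G} holds with $K<2$, and that $g$ is subanalytic with locally Lipschitz gradient (for instance, real analytic). Then every bounded trajectory of \eqref{DS} has finite length and converges. If $\int^{+\infty}\beta/\alpha\,dt=+\infty$, the limit is a critical point of $g$.
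\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
For $r>0$ the following are equivalent.
\begin{itemize}
\item[(a)] For every $n$ and every real analytic $g$ on $\R^n$, all bounded solutions of \eqref{N} converge.
\item[(b)] For every nonnegative polynomial $g$ on $\R^6$, all bounded solutions of \eqref{N} converge.
\item[(c)] $r>2$.
\end{itemize}
\end{corollary}

The example works as follows. The polynomial vanishes on a line with coordinate $u$, and three modes oscillate across this line. They push $u$ with a force proportional to $t^{-r}F$, where $F$ is a signed sum of their actions. When $r\le2$, any nonzero constant $F$ eventually moves $u$ by a fixed distance. The quantity $F$ is almost conserved, except at two points where frequencies cross. There it receives a small kick whose sign depends on a phase. Two further variables act as a clock, which makes the kicks tend to zero but keeps them much larger than $F$. A suitable initial datum therefore resets $F$, at every crossing, to a tiny number of any prescribed sign.

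\subsection{The outline of the paper}

Section~2 records the energy identity and the time rescaling. Section~3 introduces the polynomial and proves the adiabatic estimates. Section~4 constructs the nonconvergent trajectory. Section~5 proves convergence for $K<2$. Section~6 deduces the results stated above and discusses their scope. Appendices~A and~B state the facts that we use about subanalytic functions and Lipschitz selections.

\section{Existence, energy and time rescaling}

Along a solution of \eqref{DS},
\begin{equation}\label{energy}
E=g(x)+\frac{\|\dot x\|^2}{2\beta}
\qquad\text{satisfies}\qquad
\dot E=-\Bigl(\alpha+\frac{\dot\beta}{2\beta}\Bigr)\frac{\|\dot x\|^2}{\beta}.
\end{equation}
Local solutions are unique and depend continuously on the initial data. If $g\ge0$, then $|\dot E|\le CE$ on compact time intervals. Solutions then extend, forward and backward, to the whole interval on which the coefficients are given. The same applies to \eqref{N} on $(0,+\infty)$.

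If $X$ solves \eqref{N} and $\dot\psi>0$, then $x(t)=X(e^{\psi(t)})$ solves the equation in \eqref{DS} with
\begin{equation}\label{rescale}
\alpha=(r-1)\dot\psi-\ddot\psi/\dot\psi,\qquad \beta=\dot\psi^2e^{2\psi}.
\end{equation}
For $r=1+2/K$, the choices $\psi=Kt/2+\log(2/K)$ and $\psi=t^2/2$ give the pairs \eqref{pairs}. The range $K\ge2$ corresponds to $1<r\le2$.

\section{The polynomial and its adiabatic analysis}

In Sections~3 and~4 we work with \eqref{N} and fix $1<r\le2$. Choose a rational number $\sigma$ with
\begin{equation}\label{sigma}
\sigma=\tfrac12\ \text{ if }r=2,\qquad
\max\{\tfrac12,2-r\}<\sigma<\min\{1,\tfrac52-r\}\ \text{ if }r<2 .
\end{equation}
Choose $\nu,\eta>0$ with $2-r<\nu<\sigma-2\eta$, and put $\delta=r+\nu-2\in(0,r-1)$. Take positive integers $m,N$ such that $m\ge5/(r-1)$, $\sigma N$ is an even integer, and $2/N<\sigma+r-2$. Set
\[
c_1=1,\qquad c_2=L=2+\frac{2^m}{r-1},\qquad U=L+1+\frac{L^m}{r-1},\qquad V=(4U)^m .
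\]
For $x=(u,y,z)\in\R\times\R^3\times\R^2$, with $y=(y_0,y_1,y_2)$, define
\begin{gather*}
\omega_0(u)=1+U^m+u^m,\qquad \omega_j(u)=1+U^m+2c_j^m-u^m\quad(j=1,2),\\
\e(z)=\|z\|^{\sigma N-2}z_2^2,\qquad P(z)=\|z\|^{2N+2}+\|z\|^{2N-2}z_2^4,
\end{gather*}
and
\begin{equation}\label{g}
\boxed{\;g(u,y,z)=\frac12\|My\|^2+P(z),\qquad
M=\begin{pmatrix}\omega_0(u)&\e(z)&\e(z)\\ \e(z)&\omega_1(u)&0\\ \e(z)&0&\omega_2(u)\end{pmatrix}.\;}
\end{equation}
This polynomial is nonnegative and vanishes on the $u$-axis. For $r=2$ one can take $m=5$ and $N=8$, which gives degree $18$.

Write $M=\operatorname{diag}(\omega_j)+\e S$, and put $h(u)=mu^{m-1}$ and $D=\min_j|u-c_j|$. On $[\frac14,U]$ we have $\omega_j\ge1$, and any two of the $\omega_j$ differ by at least a constant times $D$. The frequencies $\omega_0$ and $\omega_j$ cross at $u=c_j$.

Along a solution, $Y=t^{r/2}y$ satisfies $\ddot Y+M^2Y=\frac r2(\frac r2-1)t^{-2}Y$. We introduce the complex amplitudes, the actions and their signed sum:
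\[
a_j=\frac{\omega_j^{1/2}Y_j+i\,\omega_j^{-1/2}\dot Y_j}{\sqrt2},\qquad I_j=|a_j|^2,\qquad F=I_1+I_2-I_0 .
\]
For $I=(I_0,I_1,I_2)$ we use the $\ell^1$ norm $|I|$, so that increments of $F$ are bounded by those of $I$. A solution is \emph{admissible} on a time interval if, on that interval,
\[
\tfrac14\le u\le U,\qquad t|\dot u|\le V,\qquad \tfrac12\le I_j\le3\quad(j=0,1,2).
\]

We next fix the initial data. Put $q=1/N$, $\tau=\log t$ and $Z=t^qz=\rho(\cos\vartheta,\sin\vartheta)$. Primes on $Z,\rho,\vartheta$ denote $d/d\tau$. Define $\rho_0>0$ by $(2N+2)\rho_0^{2N}=q(r-1-q)$. For a large $t_0$ and $|\lambda|\le t_0^{-\nu}$, let $x_\lambda$ be the solution whose data at $t_0$ are
\begin{gather*}
u=\tfrac34,\quad\dot u=0,\quad a_0=\sqrt{2-\lambda},\quad a_1=a_2=1,\\
\rho=\rho_0,\quad\rho'=0,\quad\vartheta=(\log t_0)^{-1/2},\quad\rho^2\vartheta'=-\vartheta^3 .
\end{gather*}
Thus $F(t_0)=\lambda$. In this section all estimates concern times $t$ such that $x_\lambda$ is admissible on $[t_0,t]$. Their constants depend neither on $\lambda$ nor on the sufficiently large $t_0$.

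\begin{lemma}[The clock]\label{clock}
The function $Z$ is bounded, and $\e=\e(z(t))$ satisfies
\[
\e\asymp\frac{t^{-\sigma}}{\log t},\qquad |\dot\e|\le C\frac\e t .
\]
\end{lemma}

\begin{proof}
Let $b=r-1-2q>0$, $\zeta=\sigma+r-2-2q>0$ and $\mathcal W(Z)=P(Z)-\frac12q(r-1-q)\|Z\|^2$. While $Z$ stays in a fixed bounded set, the force exerted on $z$ by $y$ is $O(t^{-r}\|\nabla\e(z)\|)$. By homogeneity,
\[
Z''+bZ'+\nabla\mathcal W(Z)=O(e^{-\zeta\tau}).
\]
Hence $(\frac12\|Z'\|^2+\mathcal W(Z))'\le Ce^{-2\zeta\tau}$. Since $P=\rho^{2N+2}(1+\sin^4\vartheta)$, the point $(\rho_0,0)$ is a strict local minimizer of $\mathcal W$. Therefore $\rho-\rho_0$, $\vartheta$ and $Z'$ are $o(1)$ as $t_0\to+\infty$, uniformly in $\tau$.

Set $k=-\rho^2\vartheta'/\vartheta^3$. The angular component of the equation gives
\[
(\vartheta^{-2})'=\frac{2k}{\rho^2},\qquad
k'=-bk+4\rho^{2N+2}\frac{\sin^3\vartheta\cos\vartheta}{\vartheta^3}+\frac{3k^2\vartheta^2}{\rho^2}+O(e^{-\zeta\tau}\vartheta^{-3}).
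\]
Take a compact subinterval of $(0,+\infty)$ whose interior contains $1$ and $4\rho_0^{2N+2}/b$. While $k$ belongs to it, we have $\vartheta^{-2}\asymp\tau$ and $k'=-bk+4\rho_0^{2N+2}+o(1)$. So $k$ never leaves it. Both estimates now follow from $\e=t^{-\sigma}\rho^{\sigma N}\sin^2\vartheta$.
\end{proof}

Since $\sigma<1$, we have $1/t\le C\e$. Differentiating the definition of $a_j$ gives
\begin{align}
\dot a_j&=-i\omega_ja_j+O(\e),\label{adot}\\
\dot I_j&=\frac{\omega_j'}{\omega_j}\,\dot u\,\re a_j^2
-\e\sum_kS_{jk}\frac{\omega_j+\omega_k}{\sqrt{\omega_j\omega_k}}\im(a_ja_k+a_j\bar a_k)+O(\e^2).\label{Idot}
\end{align}
The equation for $u$ reads $\frac d{dt}(t^r\dot u)=-\sum_j\omega_j'(I_j+\re a_j^2)+O(\e)$. To remove its oscillating part, put
\[
G=\sum_j\frac{\omega_j'}{2\omega_j}\im a_j^2,\qquad p=t^r\dot u-G .
\]
By \eqref{adot}, $\dot G=-\sum_j\omega_j'\re a_j^2+O(\e)$. Consequently
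\begin{equation}\label{slow}
\dot u=t^{-r}\bigl(p+O(1)\bigr),\qquad \dot p=h(u)F+O(\e).
\end{equation}

A monomial $\mathfrak m$ of degree at most four in the $a_j,\bar a_j$ satisfies $\dot{\mathfrak m}=-i\Omega(u)\mathfrak m+O(\e)$, where its frequency $\Omega$ is a signed sum of the $\omega_j$. If $\Omega\ne0$ on an interval and $w$ is $C^1$ there, integration by parts yields
\begin{equation}\label{parts}
\Bigl|\int w\,\mathfrak m\,dt\Bigr|\le C\sup\Bigl|\frac w\Omega\Bigr|
+C\int\Bigl(\Bigl|\frac d{dt}\frac w\Omega\Bigr|+\e\Bigl|\frac w\Omega\Bigr|\Bigr)dt .
\end{equation}

\begin{lemma}[Almost conservation of the actions]\label{adiab}
Let $\mu=\e/D$. There is $\mu_0>0$ such that, if $\mu\le\mu_0$ on $[t_1,t_2]$, then
\[
|I(t_2)-I(t_1)|\le C\bigl(\mathcal R+t_1^{1-r}|F(t_1)|\bigr),\qquad
\mathcal R=\sup_{[t_1,t_2]}\mu+\int_{t_1}^{t_2}\mu\Bigl(\frac1t+\frac{|\dot u|}D\Bigr)dt .
\]
\end{lemma}

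\begin{proof}
Write $\varrho=\mu(1/t+|\dot u|/D)$, and note that $1/t\le C\e\le C\mu$. For small $\mu_0$, the matrix $M$ has simple eigenvalues $\tilde\omega_j=\omega_j+O(\e)$, separated by a constant times $D$. Its unit eigenvectors $\mathbf e_j$ lie within $O(\mu)$ of the coordinate vectors. Hence
\[
\<\dot M\mathbf e_j,\mathbf e_k\>=\delta_{jk}\,\omega_j'\dot u+O(\mu|\dot u|+\e/t).
\]
The usual perturbation formulas give $\dot{\tilde\omega}_j=\omega_j'\dot u+O(\varrho)$ and $\dot{\mathbf e}_j=O(\varrho)$. Therefore
$\tilde I_j=\frac12\bigl(\tilde\omega_j\<Y,\mathbf e_j\>^2+\tilde\omega_j^{-1}\<\dot Y,\mathbf e_j\>^2\bigr)$
satisfies $\tilde I_j=I_j+O(\mu)$ and
\[
\frac d{dt}\tilde I_j=\frac{\omega_j'}{\omega_j}\,t^{-r}(p+G)\re a_j^2+O(\varrho).
\]

For the term containing $p$, use \eqref{parts} with $\Omega=2\omega_j$ and $w=t^{-r}p\,\omega_j'/\omega_j$. By admissibility and \eqref{slow}, $|w|\le C/t$ and $|\dot w|\le C(\varrho+t^{-r}|F|)$. The integral of this term is thus $O(\mathcal R+t_1^{1-r}\sup|F|)$.

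For the term containing $G$, write $2\im a_k^2\,\re a_j^2=\im(a_k^2a_j^2)+\im(a_k^2\bar a_j^2)$. The last summand vanishes if $k=j$. In all other summands $|\Omega|$ is at least a constant times $D$. The weights are $t^{-r}$ times smooth functions of $u$, so \eqref{parts} bounds their integrals by $C\mathcal R$.

We obtain $|I(t)-I(t_1)|\le C(\mathcal R+t_1^{1-r}\sup|F|)$ on $[t_1,t_2]$. Since $t_0$ is large, this implies $\sup|F|\le2|F(t_1)|+C\mathcal R$, and the claim follows.
\end{proof}

\section{Nonconvergence for $1<r\le2$}

The construction is an induction on families of solutions that have almost come to rest, but retain a small force of known sign.

\begin{definition}
Let $s\in\{-1,1\}$. A \emph{launch from $(\bar u,\bar I)$ in direction $s$} consists of an open parameter interval $\Lambda$, an endpoint $\lambda_*$ of $\Lambda$, a time $t_*$, and times $t_\lambda>t_*$ for $\lambda\in\Lambda$, with the following properties. Each $x_\lambda$ is admissible on $[t_0,t_\lambda]$ and has $D>0$ on $[t_*,t_\lambda]$. Moreover, as $\lambda\to\lambda_*$,
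\[
t_\lambda\to+\infty,\quad u(t_\lambda)\to\bar u,\quad I(t_\lambda)\to\bar I,\quad
p(t_\lambda)=O(t_\lambda^{1-\nu}),\quad t_\lambda^{\nu}F(t_\lambda)\to s .
\]
\end{definition}

Launches are produced by shooting. Given a time $T=T(\lambda)\ge t_0$, consider the barrier
\[
B(t)=\frac{t^{1-\nu}}{t-T}\qquad(t>T),
\]
which decreases from $+\infty$ to $0$. Call $t>T$ \emph{quiet} if $F$ is defined and $|F|\le2B$ on $(T,t]$. Say that $\lambda$ has \emph{type} $\pm$ if $|F|$ reaches $B$, and $\pm F>0$ when this first happens.

\begin{lemma}[Shooting]\label{shoot}
Let $T$ be continuous on a compact parameter interval $\mathcal I$, and let each $x_\lambda$, $\lambda\in\mathcal I$, be admissible up to $T(\lambda)$. Suppose that, for some constant $C'$, all $\lambda\in\mathcal I$ and all quiet $t_1\le t_2$:
\begin{itemize}
\item[(a)] $x_\lambda$ is admissible on $[t_0,t_2]$, $D(t_2)>0$ and $|p(t_2)|\le C't_2^{1-\nu}$;
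\item[(b)] $|I(t_2)-I(t_1)|\le\frac12B(t_1)$.
\end{itemize}
Suppose also that the endpoints of $\mathcal I$ have opposite types. Then in either direction there is a launch with $\Lambda\subset\mathcal I$. For its parameter $\lambda_*$, all times $t>T$ are quiet and $(\bar u,\bar I)=\lim_{t\to+\infty}(u(t),I(t))$.
\end{lemma}

\begin{proof}
We first show that each type is an open condition. Suppose that $|F|$ first reaches $B$ at $t_1$, with $F(t_1)>0$. By (b), $F\ge B(t_1)/2$ at all later quiet times. Since $B\to0$, the ratio $F/B$ reaches $3/2$ at some time $t_2$, and $F/B>-1$ on $[T,t_2]$. This ratio extends continuously by $0$ at $T$. By continuous dependence, nearby parameters have type $+$. Type $-$ is treated in the same way.

Take the component of the parameters of type $s$ that contains an endpoint of $\mathcal I$. Let $\Lambda$ be its interior and $\lambda_*$ its other endpoint. Then $\lambda_*$ has neither type, so $|F|<B$ forever along $x_{\lambda_*}$. For $\lambda\in\Lambda$ let $t_\lambda$ be the first time at which $|F|=B$. By continuous dependence, $t_\lambda\to+\infty$ as $\lambda\to\lambda_*$, and so $t_\lambda^\nu F(t_\lambda)\to s$.

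By (a) and \eqref{slow}, $\dot u=O(t^{-1-\delta})$ at quiet times, uniformly on $\mathcal I$. Together with (b), this shows that $(u,I)$ has a limit along $x_{\lambda_*}$, and that $(u,I)(t_\lambda)$ tends to the same limit. It remains to take $t_*>\max_{\mathcal I}T$ and to shrink $\Lambda$ toward $\lambda_*$.
\end{proof}

\begin{lemma}\label{first}
If $t_0$ is large, there is a launch in direction $+1$ with $|\bar u-\frac34|\le\frac18$ and $|\bar I-(2,1,1)|\le\frac1{10}$.
\end{lemma}

\begin{proof}
Take $\mathcal I=[-t_0^{-\nu},t_0^{-\nu}]$ and $T=t_0$. Consider the quiet times up to which the solution is admissible and $|u-\frac34|\le\frac18$. Lemma~\ref{adiab} gives
\[
|I(t_2)-I(t_1)|\le C\bigl(t_1^{-\sigma}+t_1^{1-r}|F(t_1)|\bigr).
\]
For large $t_0$ this yields (b), and also $|I(t)-I(t_0)|\le\frac12t_0^{-\nu}$. Treating $t\le2t_0$ and $t\ge2t_0$ separately, we get $|F|\le4t^{-\nu}$. Since $p(t_0)=0$, \eqref{slow} gives $|p|\le Ct^{1-\nu}$ and $|\dot u|\le Ct^{-1-\delta}$. All the assumed bounds therefore hold strictly, so they hold at every quiet time. For $\lambda=\pm t_0^{-\nu}$ we have $\pm F\ge\frac12t_0^{-\nu}$ at quiet times, so these parameters have type $\pm$. Lemma~\ref{shoot} applies.
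\end{proof}

From now on $t_0$ is fixed. Put $J_1=(\frac12,1)$, $J_2=(1,L)$ and $J_3=(L,U)$. The next result is the inductive step.

\begin{proposition}[Passage through a crossing]\label{stage}
Consider a launch $\Lambda$ from $(\bar u,\bar I)\in J_l\times(\frac12,3)^3$ in direction $s$, where $l+s\in\{1,2,3\}$. Let $c=c_j$ be the common endpoint of $J_l$ and $J_{l+s}$, and let $\xi>0$. Then in either direction there is a launch $\Lambda'$ from some $(\bar u',\bar I')$ such that
\[
\overline{\Lambda'}\subset\Lambda,\qquad \bar u'\in J_{l+s},\qquad |\bar I'-\bar I|<\xi .
\]
Moreover, each $x_\lambda$ with $\lambda\in\overline{\Lambda'}$ is admissible up to a time $T>1/\xi$ at which $u(T)=c$.
\end{proposition}

\begin{proof}
Constants may now depend on the given launch. The symbol $o(\cdot)$ refers to $\lambda\to\lambda_*$ and is uniform in $t$. Each step is a continuation argument: we work while the solution is admissible, and find that the inequalities defining admissibility remain strict.

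\medskip\noindent\textbf{Step 1: the approach.}
Put $f=|F(t_\lambda)|\sim t_\lambda^{-\nu}$. Follow the solution from $t_\lambda$ while $D\ge t^{-\eta}$. In Lemma~\ref{adiab} we have $\mathcal R\le Ct_\lambda^{2\eta-\sigma}=o(f)$. Hence
\[
I=\bar I+o(1),\qquad F=sf(1+o(1)),\qquad \dot p=sfh(u)(1+o(1)).
\]
In particular $|\dot u|\le Cft^{1-r}$. Since $\nu>2-r$, up to the time $t'=t_\lambda\log t_\lambda$ we have $t\dot u=o(1)$ and $u=\bar u+o(1)$. For $t\ge t'$,
\begin{equation}\label{Q}
s\dot u=(1+o(1))\,t^{-r}Q,\qquad Q(t):=f\int_{t_\lambda}^th(u)\,dt\asymp ft .
\end{equation}
Thus $u$ moves monotonically toward $c$.

Let $h_-$ and $h_+$ be the minimum and maximum of $h$ between $\bar u$ and $c$. Then $s\dot u/(ft^{1-r})$ lies in $[h_--o(1),h_++o(1)]$. The integral of $t^{1-r}$ over $[t',t]$ is at least $t^{2-r}-(t')^{2-r}$, and $f(t')^{2-r}\to0$. Integration therefore gives $ft^{2-r}\le|c-\bar u|/h_-+o(1)$, whence
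\begin{equation}\label{out}
t|\dot u|\le\frac{h_+}{h_-}|c-\bar u|+o(1)<V .
\end{equation}
Because $r\le2$, the function $t^{1-r}$ is not integrable at infinity. So this phase ends at a finite time $T_1$, with $|u(T_1)-c|=T_1^{-\eta}$ and $f\int_{t'}^{T_1}t^{1-r}dt\asymp1$. In particular $T_1/t'\to+\infty$.

Put $v=|\dot u(T_1)|\asymp fT_1^{1-r}$, let $\e_1$ be the value of $\e$ at time $T_1$, and put $\kappa=\e_1/\sqrt v$. The orders of magnitude are
\[
\begin{array}{c|ccc}
 & f & vT_1 & \kappa\\ \hline
r<2 & T_1^{r-2} & 1 & T_1^{1/2-\sigma}/\log T_1\\
r=2 & 1/\log T_1 & 1/\log T_1 & (\log T_1)^{-1/2}.
\end{array}
\]
By \eqref{sigma}, in both cases
\begin{equation}\label{scales}
\kappa\to0,\qquad f=o(\kappa),\qquad v=o(\e_1),\qquad \e_1v^{-1}\log T_1=o(fT_1).
\end{equation}

We shall need the following fact about the overshoot:
\begin{equation}\label{over}
c+\frac{s\,vT_1}{r-1}\ \text{ lies in $J_{l+s}$ and stays away from the endpoint other than $c$.}
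\end{equation}
For $s=1$, \eqref{out} bounds $vT_1$ by $2^{m-2}+o(1)$ if $c=1$, and by $L^{m-1}(L-1)+o(1)$ if $c=L$. So \eqref{over} follows from the choice of $L$ and $U$. For $s=-1$, consider
\[
\Psi=\tfrac12t^{1-r}Q^2+ftu^m-\tfrac1muQ .
\]
By \eqref{Q}, $\dot\Psi=\bigl(\frac{1-r}2+\frac1m+o(1)\bigr)t^{-r}Q^2\le0$ on $[t',T_1]$. Hence $\Psi(T_1)\le\Psi(t')\le Cft'=o(Q(T_1))$. Division by $Q(T_1)$ gives $vT_1\le2c/m+o(1)$. Thus $vT_1/(r-1)\le\frac25c+o(1)$, which proves \eqref{over}.

\medskip\noindent\textbf{Step 2: the kick.}
Let $R\ge1$ be a constant to be fixed in Step 4. Constants denoted by $C$ do not depend on $R$, while those denoted by $C_R$ may. Follow the solution from $T_1$ until $s(u-c)=R\sqrt v$, provisionally assuming $|s\dot u-v|\le v/2$. This takes a time $O(T_1^{-\eta}/v)=o(T_1)$, so $t\sim T_1$ and $\e\sim\e_1$.

As long as $D\ge R\sqrt v$, we have $\mu\le2\kappa/R$ and $1/t\le C|\dot u|/D$. Lemma~\ref{adiab}, with $D$ as integration variable, gives
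\begin{equation}\label{tail}
|I(t)-I(T_1)|+|F(t)|\le C\bigl(f+\e_1/D(t)\bigr).
\end{equation}
The passage through $\{D\le R\sqrt v\}$ lasts at most $4R/\sqrt v$. Since $|\dot I|\le C\e$, the left side of \eqref{tail} is at most $C_R\kappa$ during this passage. By \eqref{slow} and \eqref{scales}, the total change of $p$ is at most
\[
o(fT_1)+C_R\,\e_1v^{-1}\log T_1=o(|p(T_1)|).
\]
Hence $\dot u=sv(1+o(1))$, which justifies the provisional assumption.

Let $T=T(\lambda)$ be the time at which $u=c$. It is the first zero of $D$ after $t_*$, and the crossing is transversal. So $T$ is continuous in $\lambda$. Let $T_\pm$ be the times at which $s(u-c)=\pm R\sqrt v$, so that $T_\pm-T\sim\pm R/\sqrt v$.

We integrate \eqref{Idot} over $[T_-,T_+]$. The terms with $\dot u$ and $\e^2$ contribute at most $C_R(\sqrt v+\e_1\kappa)=o(\kappa)$. The remaining monomials, apart from $a_0\bar a_j$ and its conjugate, have frequencies bounded away from zero. By \eqref{parts} they contribute at most $C_R\e_1=o(\kappa)$. Therefore
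\[
F(T_+)-F(T_-)=4\e_1\int_{T_-}^{T_+}\im(a_0\bar a_j)\,dt+o(\kappa).
\]
On this interval $\omega_0-\omega_j=2sh(c)v(t-T)(1+o(1))$. Put $w=(a_0\bar a_j)(T)$, so that $|w|\ge\frac12$. By \eqref{adot},
\[
(a_0\bar a_j)(t)=w\exp\bigl(-ish(c)v(t-T)^2\bigr)+o(1).
\]
Using \eqref{tail} at $T_-$ and $f=o(\kappa)$, we obtain
\begin{equation}\label{kick}
|F(T_+)-4\kappa\im(w\Phi_R)|\le\frac{C\kappa}R+o(\kappa),\qquad
\Phi_R=\int_{-R}^Re^{-ish(c)\tau^2}d\tau .
\end{equation}

\medskip\noindent\textbf{Step 3: coasting.}
We use the barrier $B$ attached to the crossing time $T$. On $(T,T_+]$ we have $|F|\le C_R\kappa=o(B(T_+))$, since $\nu<\sigma$. At a quiet time $t\ge T_+$, \eqref{slow} gives
\begin{equation}\label{pq}
|p(t)-p(T_+)|\le C\int_{T_+}^tB\,dt\le Ct^{1-\nu}\log T .
\end{equation}
As $T^{-\delta}\log T=o(vT)$, it follows that $s\dot u=v(T/t)^r+o(v)(T/t)^{1+\delta}$. Integrating from $T$, we get
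\begin{equation}\label{coast}
s(u(t)-c)=\frac{vT}{r-1}\Bigl(1-(T/t)^{r-1}\Bigr)(1+o(1)).
\end{equation}
By \eqref{over}, $u$ remains in $J_{l+s}$ and $D\asymp vT(t-T)/t$. Also $t|\dot u|\le vT(1+o(1))<V$. Consequently
\[
\frac1t+\frac{|\dot u|}D\le\frac C{t-T},\qquad
\mu\le C\bar\mu,\qquad\text{where }\ \bar\mu(t)=\frac{\e_1(t/T)^{1-\sigma}}{v(t-T)} .
\]
We have $\bar\mu(T_+)\sim\kappa/R$, $\bar\mu=o(B)$ and $\frac d{dt}\bar\mu\le-\sigma\bar\mu/(t-T)$. So Lemma~\ref{adiab} gives, for quiet $t_2\ge t_1\ge T_+$,
\begin{equation}\label{drift}
|I(t_2)-I(t_1)|\le C\bar\mu(t_1)+o(1)|F(t_1)| .
\end{equation}
In particular $I=\bar I+o(1)$, and the solution is admissible at all quiet times. By \eqref{pq}--\eqref{drift} and Step 2, hypotheses (a) and (b) of Lemma~\ref{shoot} hold on every compact subinterval of $\Lambda$ close enough to $\lambda_*$. Moreover, by \eqref{drift} with $t_1=T_+$, the estimate \eqref{kick} remains true with $F(t)$ in place of $F(T_+)$, for all quiet $t\ge T_+$.

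\medskip\noindent\textbf{Step 4: the choice of the phase.}
The Fresnel integral satisfies $|\Phi_R|\to\sqrt{\pi/h(c)}$ as $R\to+\infty$. Fix $R$ such that $C/R<|\Phi_R|$ in the estimate just obtained. If $\lambda$ is close to $\lambda_*$ and $w\Phi_R\in\pm i(0,+\infty)$, then $\pm F\ge\frac12\kappa|\Phi_R|$ at all quiet $t\ge T_+$. Such a $\lambda$ has type $\pm$.

The function $a_0\bar a_j$ does not vanish on $[t_0,T]$. Continuing its argument from $t_0$ defines an argument $\Theta(\lambda)$ of $w$ that is continuous in $\lambda$. By \eqref{adot},
\[
\Theta(\lambda)=-\int_{t_*}^T(\omega_0-\omega_j)\,dt+O(T^{1-\sigma}).
\]
The integrand has constant sign. The part of the integral over $[T_1,T]$ has size at least a constant times $T^{-2\eta}/v$, and hence at least a constant times $T^{1-2\eta}$. Since $2\eta<\sigma$, we get $|\Theta(\lambda)|\to+\infty$ as $\lambda\to\lambda_*$.

Thus there are compact intervals $\mathcal I\subset\Lambda$, arbitrarily close to $\lambda_*$, whose endpoints have opposite types. Lemma~\ref{shoot} gives the new launch. By \eqref{coast} and \eqref{over}, $\bar u'\in J_{l+s}$. The remaining assertions hold when $\mathcal I$ is close enough to $\lambda_*$.
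\end{proof}

\begin{theorem}\label{nonconv}
Let $1<r\le2$ and let $g$ be given by \eqref{g}. Then \eqref{N} has a bounded solution with $g(x(t))\to0$ whose set of limit points contains $[1,L]\times\{0\}\times\{0\}$.
\end{theorem}

\begin{proof}
Start from Lemma~\ref{first} and apply Proposition~\ref{stage} repeatedly, along the itinerary $J_1,J_2,J_3,J_2,J_1,\dots$. At the $k$-th step take $\xi=2^{-k}/10$, so that $\bar I$ stays in $(\frac12,3)^3$. The closures of the parameter intervals are nested and compact, so they have a common point $\lambda$. The solution $x_\lambda$ is admissible for all times, and $u$ takes each of the values $1$ and $L$ at arbitrarily large times. Finally $y=O(t^{-r/2})$ by admissibility, and $z=O(t^{-1/N})$ by Lemma~\ref{clock}.
\end{proof}

\section{Convergence under the growth condition $K<2$}

The notation of this section is independent of Sections~3 and~4. We assume that $g$ is subanalytic with locally Lipschitz gradient. Fix a closed ball $\mathcal B$ and put $Z_e=\{x\in\mathcal B:g(x)\le e\}$. ``Definable'' means globally subanalytic; see Appendix~A.

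For a quadratic form, $W=x/2$ satisfies $\<W,\nabla g\>=g$. The next lemma provides a substitute along an arbitrary curve, with almost the same constant $\frac12$.

\begin{lemma}\label{test}
For every $h>0$ there are $\theta_0,e_0\in(0,1)$ with the following property. If $0<e<e_0$ and $x:[a,b]\to Z_e$ is a nonconstant $C^1$ curve, then there is a Lipschitz map $W:[a,b]\to\R^n$ with
\[
\|W\|\le e^{1-\theta_0},\qquad \<W,\nabla g(x)\>\ge g(x)-he,\qquad
\|\dot W\|_{L^2}\le(\tfrac12+h)\|\dot x\|_{L^2}.
\]
\end{lemma}

\begin{proof}
We may assume that $Z_e\neq\emptyset$ for all $e>0$. Fix a large integer $J$, and put $\rho_j=j/(2J)$, $r_j=e^{\rho_j}$ and $N=2^n$. Let $\gamma$ be the constant in Theorem~\ref{FS}.

\medskip\noindent\textbf{Step 1: finite configurations.}
For points $x_i$ and vectors $w_i$, consider the condition
\begin{equation}\tag{$*_j$}
\|w_i-w_k-\rho_j(x_i-x_k)\|\le J^{-1}\max\{\|x_i-x_k\|,r_{j+1}\}\quad\text{for all }i,k.
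\end{equation}
Suppose that $x_i(e)$ are definable curves at mutual distances $O(r_j)$. Then $w_i=ex_i'(e)$ satisfy $(*_j)$ for small $e$. Indeed, a nonzero difference $d=x_i-x_k$ has a leading exponent $\rho\ge\rho_j$, and $\|ed'-\rho_jd\|=(\rho-\rho_j+o(1))\|d\|$. This is at most $\|d\|/J$ if $\rho\le\rho_{j+1}$, and it is $o(r_{j+1})$ otherwise.

For $x\in Z_e$ put
\[
\Gamma_{J+2}(x)=\{w:\|w\|\le1,\ \<w,\nabla g(x)\>\ge g(x)-e/J\}.
\]
For $j=J+1,\dots,1$, define $\Gamma_j(x_0)$ as the set of $w_0\in\Gamma_{j+1}(x_0)$ with the following property: for all $x_1,\dots,x_N\in Z_e$ within distance $r_j$ of $x_0$, there are $w_i\in\Gamma_{j+1}(x_i)$ such that $(*_j)$ holds for $0\le i,k\le N$. These sets are compact and convex, and they depend definably on $(e,x_0)$.

We claim that every definable curve $x(e)\in Z_e$ satisfies $ex'(e)\in\Gamma_j(x(e))$ for small $e$. First let $j=J+2$. We have $ex'\to0$. The function $\varphi(e)=g(x(e))\le e$ satisfies $e\varphi'=\<ex',\nabla g(x)\>$. If $\varphi=O(e)$, then $e\varphi'-\varphi=o(e)$. Otherwise $\varphi$ is negative with leading exponent less than $1$, and $e\varphi'-\varphi>0$. This proves the claim for $J+2$. If it holds for $j+1$ but fails for $j$, it fails for all small $e$. We may then choose points $x_1(e),\dots,x_N(e)$ witnessing the failure definably. The vectors $w_i=ex_i'(e)$ give a contradiction.

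Next, there is $\rho_*>0$ such that, for small $e$,
\begin{equation}\label{top}
\text{all $x_1,\dots,x_N\in Z_e$ admit $w_i\in\Gamma_1(x_i)$ with $(*_0)$ and $\|w_i\|\le e^{\rho_*}$.}
\end{equation}
To see this, assign to a tuple the least possible value of $\max\|w_i\|$, or the value $2$ if no such $w_i$ exist. Let $R(e)$ be the supremum over all tuples. Choose definably a tuple $x_i(e)$ of value at least $R(e)/2$. By the above, $R(e)\le2\max\|ex_i'(e)\|$ for small $e$, and this is bounded by a positive power of $e$.

\medskip\noindent\textbf{Step 2: interpolation along the curve.}
Extend $x$ by a constant to a long interval $[a,b']$, and put
\[
\ell(t)=\int_a^t\bigl(\|\dot x\|+(b'-a)^{-1}\bigr)dt .
\]
For large $b'$ we have $\ell(b')\ge1$ and $\|\dot\ell\|_{L^2}\le2\|\dot x\|_{L^2}$. For small $e$, take nested partitions $\mathcal P_1\subset\dots\subset\mathcal P_{J+1}$ of $[a,b']$ such that the intervals of $\mathcal P_j$ have $\ell$-length in $[r_j/2,r_j]$. We use the metric $|\ell(t)-\ell(t')|$ on the nodes. For distinct nodes of $\mathcal P_{j+1}$, the right side of $(*_j)$ is at most $2/J$ times their distance.

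Let $X_j$ be the piecewise affine interpolant of $x$ on $\mathcal P_j$. We construct maps $W_j$, piecewise affine in $t$ on $\mathcal P_j$, with $W_j(t)\in\Gamma_j(x(t))$ at the nodes. By \eqref{top} and Theorem~\ref{FS}, we can choose $W_1$ with $\|W_1\|\le e^{\rho_*}$ and with Lipschitz constant $2\gamma/J$ on $\mathcal P_1$.

Given $W_j$, let $[t_-,t_+]$ be an interval of $\mathcal P_j$. The definition of $\Gamma_j$ and Theorem~\ref{FS} give $(2\gamma/J)$-Lipschitz maps $H^\pm$ on $\mathcal P_{j+1}\cap[t_-,t_+]$ such that
\[
H^\pm(t_\pm)=0,\qquad W_j(t_\pm)+\rho_j\bigl(x(t)-x(t_\pm)\bigr)+H^\pm(t)\in\Gamma_{j+1}(x(t)).
\]
Define $W_{j+1}(t)$ as the convex combination of these two vectors, with weights $|t-t_\mp|/(t_+-t_-)$. Then
\[
W_{j+1}-W_j=\rho_j(X_{j+1}-X_j)+H_j,
\]
where $H_j$ is piecewise affine on $\mathcal P_{j+1}$ and vanishes on $\mathcal P_j$. Between consecutive nodes its increments satisfy
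\[
\|\Delta H_j\|\le\frac{2\gamma}J\Bigl(\Delta\ell+2\,\frac{\ell(t_+)-\ell(t_-)}{t_+-t_-}\,\Delta t\Bigr).
\]
By Jensen's inequality, $\|\dot H_j\|_{L^2}\le6\gamma J^{-1}\|\dot\ell\|_{L^2}$ and $\|\dot W_1\|_{L^2}\le2\gamma J^{-1}\|\dot\ell\|_{L^2}$.

The function $\dot H_j$ is constant on the intervals of $\mathcal P_{j+1}$ and has mean zero on those of $\mathcal P_j$. Hence the $\dot H_j$ are mutually orthogonal in $L^2$. So are the differences $\dot X_{j+1}-\dot X_j$, whose squared norms sum to at most $\|\dot x\|_{L^2}^2$. Since $\rho_j\le\frac12$ for $j\le J$, we obtain
\[
\|\dot W_{J+1}\|_{L^2}\le\Bigl(\frac12+\frac{16\gamma}{\sqrt J}\Bigr)\|\dot x\|_{L^2},
\qquad \|W_{J+1}\|\le e^{\rho_*}+Cr_1 .
\]

\medskip\noindent\textbf{Step 3: correction between the nodes.}
By the definition of $\Gamma_{J+1}$ and convexity, $W_{J+1}(t)$ lies within $2r_{J+1}=o(\sqrt e)$ of $\Gamma_{J+2}(x(t))$ for every $t$. Let $\Pi$ be the projection onto the ball of radius $\sqrt e$ about $0$, and put $W=W_{J+1}+J^{-1}\Pi(\nabla g(x))$. Since $\<\Pi v,v\>\ge\sqrt e\|v\|-e$, we get $\<W,\nabla g(x)\>\ge g(x)-2e/J$ for small $e$. The correction adds at most $L_gJ^{-1}\|\dot x\|_{L^2}$ to $\|\dot W\|_{L^2}$, where $L_g$ is the Lipschitz constant of $\nabla g$ on $\mathcal B$. It remains to take $J$ large, then $\theta_0$ close to $1$, and then $e_0$ small.
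\end{proof}

\begin{theorem}\label{conv}
Suppose that \eqref{G} holds with $K<2$, and that $g$ is subanalytic with locally Lipschitz gradient. Then every bounded trajectory of \eqref{DS} has finite length. If $\int^{+\infty}\beta/\alpha\,dt=+\infty$, its limit is a critical point of $g$.
\end{theorem}

\begin{proof}
Let $\mathcal B$ contain the trajectory. By uniqueness, we may assume that $x$ is constant on no interval. After subtracting a constant from $g$, the energy \eqref{energy} is positive and decreases to $0$.

Since $K<2$, we can fix $\theta_1\in(\frac34,1)$ with $\theta_1(1+K/2)>K$. Let $h\in(0,2-K)$ be small, depending only on $K$ and $\theta_1$. Put $\theta=\max\{\theta_0,\theta_1\}$, with $\theta_0$ from Lemma~\ref{test}. Define $t_k\to+\infty$ by $\int_{t_k}^{t_{k+1}}\alpha\,dt=h$. A subscript $k$ denotes the value at $t_k$. Put
\[
b_k=\frac{\sqrt{\beta_k}}{\alpha_k},\qquad Y_k=b_k^2E_k^\theta,\qquad d_k=(E_k-E_{k+1})E_k^{-\theta}.
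\]
Then $\sum d_k\le E_0^{1-\theta}/(1-\theta)$. For large $k$ we have $|\dot\beta/(\alpha\beta)-K|\le h$ on $[t_k,+\infty)$, and so $\beta_{k+1}\le\exp((K+h)h)\beta_k$. By the Cauchy--Schwarz inequality and \eqref{energy},
\begin{equation}\label{len}
\int_{t_k}^{t_{k+1}}\|\dot x\|\,dt\le Cb_k\sqrt{E_k-E_{k+1}}\le C(Y_k+d_k).
\end{equation}
We show that there is $q<1$ such that, for large $k$,
\begin{equation}\label{rec}
Y_{k+1}\le qY_k+Cd_k .
\end{equation}
This gives $\sum Y_k<+\infty$, and then \eqref{len} gives finite length.

If $\alpha_{k+1}\ge\exp(2h)\alpha_k$ or $E_{k+1}\le\exp(-3h)E_k$, then $Y_{k+1}\le\exp(-h/4)Y_k$. Otherwise $\alpha$, $\beta$ and $E$ are constant on $\mathcal I=[t_k,t_{k+1}]$ up to factors $1+O(h)$, with absolute implied constants. In this case put
\[
e=E_k,\qquad \mathcal K=\frac1{\beta_k|\mathcal I|}\int_{\mathcal I}\|\dot x\|^2dt .
\]
By \eqref{energy},
\begin{equation}\label{diss}
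E_k-E_{k+1}=h\bigl(1+K/2+O(h)\bigr)\mathcal K .
\end{equation}

Take $W$ from Lemma~\ref{test} for the curve $x|_{\mathcal I}$, which lies in $Z_e$. Let $\chi$ vanish at the endpoints of $\mathcal I$, be affine on the two end pieces of length $h|\mathcal I|$, and equal $1$ elsewhere. Testing \eqref{DS} with $\chi W$ gives
\[
\int_{\mathcal I}\chi\beta\<\nabla g(x),W\>\,dt
=\int_{\mathcal I}\bigl(\chi\<\dot x,\dot W\>+(\dot\chi-\alpha\chi)\<\dot x,W\>\bigr)dt .
\]
We insert the three bounds on $W$ and the identity $\beta g(x)=\beta E-\frac12\|\dot x\|^2$. After division by $\beta_k|\mathcal I|$ this yields
\[
(1-O(h))\,e\le(1+h)\mathcal K+C_h\,e^{1-\theta}\sqrt{\mathcal K}/b_k .
\]
If the last term is at least $he$, then $b_k^2e^{2\theta}\le C\mathcal K$. By \eqref{diss}, $Y_{k+1}\le\exp(2h)Y_k\le Cd_k$. If it is less than $he$, then $\mathcal K\ge(1-O(h))e$, and \eqref{diss} gives
\[
Y_{k+1}\le\exp\Bigl(h\bigl(K-\theta_1(1+K/2)+O(h)\bigr)\Bigr)Y_k .
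\]
The exponent is negative for small $h$. This proves \eqref{rec}.

Finally, let $\bar x$ be the limit and suppose that $\nabla g(\bar x)\ne0$. From some time $t_*$ on, $w=-\<\dot x,\nabla g(\bar x)\>$ satisfies $\dot w+\alpha w\ge c\beta$ with $c>0$, and $\dot\beta\le2\alpha\beta$. Put $A(t)=\int_{t_*}^t\alpha$. For $t_*\le\tau\le t$ we have
\[
\beta(\tau)\ge\exp\bigl(2A(\tau)-2A(t)\bigr)\,\alpha(\tau)\,\frac{\beta(t)}{\alpha(t)} .
\]
Variation of constants therefore gives
\[
w(t)\ge w(t_*)\exp(-A(t))+\frac c3\bigl(1-\exp(-3A(t))\bigr)\frac{\beta(t)}{\alpha(t)} .
\]
Both $w$ and $\exp(-A)$ are integrable, so $\int^{+\infty}\beta/\alpha\,dt<+\infty$.
\end{proof}

\section{On the sharp threshold}

\begin{proof}[Proof of Theorem~\ref{main}]
For (i), apply Theorem~\ref{nonconv} with $r=1+2/K$. Extend the solution backward and rescale time as in Section~2. Part (ii) is Theorem~\ref{conv}.
\end{proof}

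\begin{proof}[Proof of Corollary~\ref{cor}]
If $r>2$, then \eqref{rescale} turns \eqref{N} into \eqref{DS} with $\alpha=1$, $\beta=e^{Kt}$ and $K=2/(r-1)<2$. So (c) implies (a), and clearly (a) implies (b). For $1<r\le2$, (b) fails by Theorem~\ref{nonconv}.

For $0<r\le1$, take $g=(x_1^2+x_2^2-1)^2$ and a solution in the $(x_1,x_2)$-plane with energy less than $1$ and nonzero angular momentum. It remains in a compact annulus, and $t^r(x_1\dot x_2-x_2\dot x_1)$ is constant. Its polar angle is therefore unbounded, and (b) fails again.
\end{proof}

\begin{remark}
Outside a ball containing the trajectory, the polynomial \eqref{g} can be joined to $\|x\|^2$ by a piecewise polynomial cutoff. The resulting function is coercive and semialgebraic, and it has a globally Lipschitz gradient. It satisfies all the hypotheses that \cite{KL} places on the objective for convergence, and the pairs \eqref{pairs} satisfy condition (L1) of that paper. So the other conditions on the coefficients cannot simply be dropped. On the other hand, for subanalytic objectives Theorem~\ref{conv} needs no relation of the form $\beta=\Theta(\alpha^2)$. It covers, for example, $\alpha=t^p$ and $\beta=t^q$ for all $p,q\ge0$.
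\end{remark}

\begin{remark}
The trajectory in Theorem~\ref{nonconv} is selected by infinitely many conditions, and we claim nothing about typical initial data or about solutions starting from rest at $t=0$. For $K\ge2$ we prove nonconvergence for time rescalings of \eqref{N}, not for every pair satisfying \eqref{G}. We do not know the smallest dimension in which a polynomial counterexample exists.
\end{remark}

\appendix

\section{On subanalytic functions}

The globally subanalytic sets form an o-minimal structure \cite{DM}. The restrictions to a closed ball of a $C^1$ subanalytic function and of its gradient are definable in it. Sets described by first-order formulas in definable data are definable. We use three further standard facts.
\begin{itemize}
\item[(i)] A definable subset of $\R$ is a finite union of points and intervals. So a definable property of $e>0$ either holds for all small $e$ or fails for all small $e$.
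\item[(ii)] Every definable family of nonempty sets has a definable selection.
\item[(iii)] A definable map $d:(0,e_0)\to\R^k$ has a convergent Puiseux expansion at $0$. Unless $d$ vanishes near $0$, there are $\rho\in\mathbb Q$ and $d_0\ne0$ such that $d(e)=e^\rho(d_0+o(1))$ and $ed'(e)=e^\rho(\rho d_0+o(1))$. If $d$ is bounded, then $\|ed'(e)\|$ is bounded by a positive power of $e$ for small $e$.
\end{itemize}

\section{On Lipschitz selections}

\begin{theorem}[{\cite[Theorem 1.1]{FS}}]\label{FS}
There is a constant $\gamma=\gamma(n)$ with the following property. Let $\mathcal M$ be a metric space, let $\lambda>0$, and let $\mathcal F$ assign a nonempty compact convex subset of $\R^n$ to each point of $\mathcal M$. Suppose that the restriction of $\mathcal F$ to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection. Then $\mathcal F$ has a $\gamma\lambda$-Lipschitz selection on $\mathcal M$.
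\end{theorem}

\end{document}
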